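# ON THE NUMBER OF PIVOTS OF DANTZIG'S SIMPLEX METHOD FOR CONVEX QUADRATIC PROGRAMS WITH FEW EQUATIONS AND FEW LARGE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly convex quadratic program with $n$ nonnegative variables and a nondegenerate system of $m\ge 0$ equations. Let $\kappa$ be the condition number of its reduced Hessian after the $r$ largest eigenvalues are discarded. We prove that Dantzig's simplex method, with the most negative reduced cost rule, stops within $n^{O(m+r+1)}\kappa^3\log(2\kappa)$ pivots. No other data enter the bound. For fixed $m$, the pivot count is therefore strongly polynomial when the Hessian is the identity plus a positive semidefinite matrix of fixed rank. For such Hessians and $m=0$, Han, Zhang and Pang obtained a pseudopolynomial bound. After a scaling of the variables, the result covers long-only portfolio selection with a fixed number of factors. Examples show that the exponent must grow linearly in $m+r$, that a power of $\kappa$ is necessary, and that the least-index rule is exponential already for $m=0$, $r=1$, $\kappa=1$.

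**Keywords.** Simplex methods, active-set methods, convex quadratic programs, number of pivots, factor models, strong polynomiality

## 1. Introduction

This paper identifies a class of convex quadratic programs (QPs)

$$
\begin{array}{ll}
\underset{z\in\mathbb R^n}{\textbf{minimize}} & v(z)\triangleq \tfrac12 z^\top Mz+q^\top z\\
\textbf{subject to} & Az=b\ \textbf{ and }\ z\ge 0,
\end{array}\tag{1}
$$

with $A\in\mathbb R^{m\times n}$, on which the simplex method of Dantzig [7] and van de Panne and Whinston [20] makes a strongly polynomial number of pivots. The method is the textbook primal active-set method (see [4]). For nonnegative least squares it is the Lawson–Hanson algorithm [16].

A linear program (LP) with $m$ equations has at most $\binom nm$ bases, so a noncycling simplex method is polynomial for fixed $m$. This count fails for (1), where any number of variables may be basic. As Section 5 shows, exponentially long improving paths exist even when $m=0$ and $M$ differs from the identity by a matrix of rank one. A polynomial bound must therefore exploit the pivot rule. We first review what is known.

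**Bounds that depend on the data:** Ye [23] proved that Dantzig's rule is strongly polynomial for Markov decision problems with a fixed discount factor. Kitahara and Mizuno [14] extended his analysis to general LPs, in terms of the ratio $\gamma/\delta$ between the largest and smallest positive entries of basic feasible solutions.

Han, Zhang and Pang [12] carried this approach to (1) with $m=0$ and $M\succ0$. They bounded the number of major cycles by $1+8(n\gamma/\delta)^2\operatorname{cond}(M)$. For $M=KI+FF^\top$ with $F\in\mathbb Z^{n\times r}$ and integral $K$ and $q$, they deduced a bound of order $n^2(K+\|F\|_2^2)^{2r+1}\|q\|_2^2/K$. They asked whether their bounds can be improved.

Fujishige, Kitahara and Végh [11] gave a bound for the Lawson–Hanson algorithm that is independent of the right-hand side. It is polynomial in the dimensions and in the norm and circuit imbalance of the least-squares matrix. None of these estimates is bounded by a function of $n$ on the class $M=I+ff^\top$.

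**Exponential examples:** Fathi [10] found positive definite complementarity problems on which complementary pivoting is exponential. De Loera, Haddock and Rademacher [8] did the same for a variant of Wolfe's method [22]. Disser and Mosis [9] embedded the LP simplex method in Wolfe's method, and deduced that the Lawson–Hanson algorithm is exponential in general.

**Other algorithms:** Separable QPs are strongly polynomially solvable when the number of constraints is fixed [18], on networks [21], and for small integer constraint matrices [6]. Strongly polynomial algorithms for general LP have recently been announced; see [17] and its references. These algorithms were designed for the purpose, and their analyses give no pivot bound for the classical method studied here.

**Contributions:** Assume that (1) is strictly convex on $\{Az=b\}$ and that its equations are nondegenerate. Let $\kappa_r$ be the ratio of the $(r+1)$-st largest eigenvalue of the reduced Hessian to the smallest.

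- Dantzig's method stops within $n^{O(m+r+1)}\kappa_r^3\log(2\kappa_r)$ pivots from any feasible index set (Theorem 1). The $r$ largest eigenvalues may be arbitrarily large, and the bound involves $A$, $b$ and $q$ in no other way. Insensitivity to a few large eigenvalues is familiar for conjugate gradients [3]. We know of no earlier result of this kind for a simplex method.
- The low-rank class of [12] has a pivot bound independent of $K$, $F$ and $q$, without any integrality assumption. With suitable scaling, factor models with a fixed number of factors and nondegenerate side constraints need polynomially many pivots for all real data (Section 4).
- The exponent must be linear in $m+r$, the dependence on $\kappa_r$ must be at least linear, and Dantzig's rule cannot be replaced by an arbitrary improving rule (Section 5).

The proof supplies a substitute for the count $\binom nm$. During a stretch of slow progress, every iterate has a set of fewer than $3(m+r)$ basic variables that were never basic together earlier in the stretch. The size of this set is controlled by a rank argument, which is where the pivot rule is essential.

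## 2. The Simplex Method for Quadratic Programs

We write $[n]\triangleq\{1,\dots,n\}$ and take $n\ge2$ and $0\le m<n$. Throughout, (1) is feasible and satisfies the following conditions.

**(A1)** $M$ is symmetric, and positive definite on $\ker A$.

**(A2)** For every feasible $z$, the columns of $A$ indexed by $\operatorname{supp}(z)$ have rank $m$.

Condition (A2) is void if $m=0$. It holds for a single equation with positive coefficients and positive right-hand side.

Let $\lambda_1\ge\dots\ge\lambda_{n-m}>0$ be the eigenvalues of the reduced Hessian $Z^\top MZ$, where the columns of $Z$ are an orthonormal basis of $\ker A$. Define

$$\kappa_r\triangleq\lambda_{r+1}/\lambda_{n-m}\quad\text{for }0\le r<n-m,\qquad \kappa_r\triangleq1\quad\text{for }r\ge n-m.$$

For $\alpha\subseteq[n]$, let $z(\alpha)$ minimize $v$ over $\{z: Az=b,\ \operatorname{supp}(z)\subseteq\alpha\}$, provided that this set is nonempty. The index set $\alpha$ is *feasible* if $z(\alpha)\ge0$. Its vector of *reduced costs* is then $w=q+Mz(\alpha)+A^\top y$, where $y$ is determined by $w_\alpha=0$. If $w\ge0$, then $z(\alpha)$ is optimal. Otherwise the method performs a *major cycle*:

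1. Choose $j$ with $w_j=\min_i w_i$ (*Dantzig's rule*) and put $\gamma=\alpha\cup\{j\}$.
2. Move from the current point toward $z(\gamma)$ as far as nonnegativity permits.
3. If $z(\gamma)$ is reached, the cycle ends with the feasible index set $\gamma$. Otherwise delete a blocking index from $\gamma$ and return to step 2.

Ties may be broken arbitrarily. Each addition or deletion of an index is a *pivot*. If $m=0$, step 2 increases $z_j$ while keeping $w_{\gamma\setminus\{j\}}=0$. This is Algorithm 4.2.11 of [5], the method analyzed in [12].

Let $\alpha_0,\dots,\alpha_T$ be the feasible index sets of a run. Write $\beta_t\triangleq[n]\setminus\alpha_t$, $z^t\triangleq z(\alpha_t)$ and $v_t\triangleq v(z^t)$. Let $w^t$ be the reduced costs, and put $\varepsilon_t\triangleq-\min_iw_i^t>0$ for $t<T$. The run makes $T$ additions and at most $T+n$ deletions, so it is enough to bound $T$.

Put $\|d\|_M^2\triangleq d^\top Md$. Since $(w^t)^\top z^t=0$, Taylor's formula gives

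$$v(x)-v_t=(w^t)^\top x+\tfrac12\|x-z^t\|_M^2\qquad\text{whenever }Ax=b.\tag{2}$$

The first lemma is standard; compare [11, Section 4.1].

**Lemma 1 (Movement and decrease).** For $t<p$, we have $v_t>v_p$ and
$$\|z^p-z^t\|_M^2\le 2n(p-t)(v_t-v_p).$$

*Proof.* Let $j$ enter at $z^t$. By (2), any solution $x$ of $Ax=b$ with support in $\alpha_t\cup\{j\}$ and $v(x)<v_t$ has $x_j>0$.

While the current point is still $z^t$, the set $\gamma$ contains $\operatorname{supp}(z^t)$. By (A2), some $d\in\ker A$ supported in $\gamma$ has $d_j=1$. The derivative of $v$ along $d$ is $w^t_j<0$. Thus $v(z(\gamma))<v_t$, and $j$ does not block. A step of positive length is eventually taken, and from then on $v<v_t$. So $j$ is never deleted, $v_{t+1}<v_t$, and the cycle consists of at most $|\alpha_t|+1\le n$ segments.

On a segment from $x$ to $x'=x+\theta(z(\gamma)-x)$, with $0\le\theta\le1$, we have
$$v(x)-v(x')=\tfrac12(2\theta-\theta^2)\|z(\gamma)-x\|_M^2\ge\tfrac12\|x'-x\|_M^2.$$
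At most $n(p-t)$ segments lead from $z^t$ to $z^p$. The triangle and Cauchy–Schwarz inequalities finish the proof. □

## 3. A Bound Independent of the Largest Eigenvalues

Fix $r\ge0$ with $k\triangleq m+r\ge1$, and write $\kappa\triangleq\kappa_r$.

We begin with a normalization. Multiplying $v$ by a positive constant does not affect the run, so we may take $\lambda_{n-m}=1$. Moreover, the run depends only on the restriction of $v$ to $\{Az=b\}$. Indeed, two objectives that agree there up to a constant have gradients that differ there by vectors in $\operatorname{range}(A^\top)$, so they have the same reduced costs.

Let $u^1,\dots,u^{n-m}\in\ker A$ be orthonormal eigenvectors of the reduced Hessian, and let $\Pi$ be the orthogonal projector onto $\operatorname{range}(A^\top)$. Put
$$H\triangleq\Pi+\sum_i\min(\lambda_i,\kappa)\,u^i(u^i)^\top .$$
At most $r$ eigenvalues exceed $\kappa$. Hence, for some $F\in\mathbb R^{n\times r}$, the quadratic forms of $M$ and $H+FF^\top$ agree on $\ker A$. After adjusting $q$, we may assume in this section that

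$$M=H+FF^\top,\qquad I\preceq H\preceq\kappa I.$$

In particular, $\|d\|_2\le\|d\|_M$ and $\|Hd\|_2\le\sqrt\kappa\,\|d\|_M$. With $\Phi\triangleq[\,A^\top\ \ F\,]\in\mathbb R^{n\times k}$, we also have

$$w^t-w^p\in H(z^t-z^p)+\operatorname{range}(\Phi).\tag{3}$$

The entries of $\Phi$ will appear in no estimate.

**Lemma 2 (Remaining decrease).** For $t<p$, we have $v_t-v_p\le n\varepsilon_t^2/2$.

*Proof.* By (2),
$$v_t-v_p=-(w^t)^\top z^p-\tfrac12\|z^p-z^t\|_M^2\le\sum_{i\in\beta_t}\Big(\varepsilon_tz_i^p-\tfrac12(z_i^p)^2\Big)\le\frac{n\varepsilon_t^2}2 .\qquad\square$$

When $F$ is large, a single major cycle may gain arbitrarily little compared with $\varepsilon_t^2$. The main task is to show that this cannot persist.

For each $t$, choose $B_t\subseteq\alpha_t$ with $|B_t|\le k$ such that every row $\Phi_{i\bullet}$, $i\in\alpha_t$, is a combination of the rows indexed by $B_t$ with coefficients in $[-1,1]$. To obtain it, select among these rows a basis of their span that has maximum volume, and apply Cramer's rule. Such a set is known as a barycentric spanner [2].

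**Lemma 3 (A large new variable).** If $t<p$ and $B_p\subseteq\alpha_t$, then some $c\in\alpha_p\setminus\alpha_t$ satisfies
$$2(v_t-v_p)\le\kappa n^3(z_c^p)^2 .$$

*Proof.* The set $J\triangleq\alpha_p\setminus\alpha_t$ is nonempty because $v_p<v_t$, and it is disjoint from $B_p$. Let $c$ maximize $z_i^p$ over $J$. For $i\in J$, write $\Phi_{i\bullet}=\sum_{h\in B_p}\theta_{ih}\Phi_{h\bullet}$ with $|\theta_{ih}|\le1$. Define $d$ by
$$d_i=-z_i^p\quad(i\in J),\qquad d_h=\sum_{i\in J}\theta_{ih}z_i^p\quad(h\in B_p),$$
with all other entries zero. Then $\Phi^\top d=0$ and
$$\|d\|_2^2\le\big(|J|+|B_p|\,|J|^2\big)(z_c^p)^2\le n^3(z_c^p)^2 .$$
The point $x=z^p+d$ solves $Ax=b$ and is supported in $\alpha_t\cap\alpha_p$. The definition of $z(\alpha_t)$ imposes no sign constraints, so $v_t\le v(x)$. By (2) at time $p$,
$$v(x)=v_p+\tfrac12d^\top Hd\le v_p+\tfrac12\kappa n^3(z_c^p)^2 .\qquad\square$$

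Put $N\triangleq n^{3k}$, and consider a window of times $a,a+1,\dots,a+N$ with $a+N\le T$. Let $p$ lie in the window. Suppose that $c\in\alpha_p$ was nonbasic at some time in $[a,p)$, and let $\tau$ be the last such time. Then $c$ is the index that enters at $z^\tau$, and it is basic at all times in $(\tau,p]$. We call $c$ *significant at $p$* if

$$2(v_\tau-v_p)\le\kappa n^3(z_c^p)^2 .\tag{4}$$

Let $C_p\subseteq\alpha_p$ be the set of indices that are significant at $p$. The next lemma is the key step.

**Lemma 4 (Many significant variables force progress).** If $|C_p|\ge2k$, then some $t\in[a,p)$ satisfies
$$\varepsilon_t^2\le8n^{12}N^3\kappa^3\,(v_a-v_p).$$

*Proof.* Take distinct $c_1,\dots,c_{2k}\in C_p$; in particular, $2k\le n$. Only one index enters in each major cycle, so we may number them so that their times in (4) satisfy $\tau_1<\dots<\tau_{2k}$. Put
$$\zeta_l\triangleq z^p_{c_l},\qquad d^l\triangleq z^p-z^{\tau_l},\qquad \Delta\triangleq v_a-v_p,\qquad \varepsilon\triangleq\min_l\varepsilon_{\tau_l},\qquad\Lambda\triangleq n^2\sqrt{N\kappa}.$$
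By (4), $\zeta_l>0$. Lemma 1, inequality (4) and the identity $\zeta_l=d^l_{c_l}$ give

$$\|d^l\|_M\le\Lambda\zeta_l\qquad\text{and}\qquad\zeta_l\le\sqrt{2nN\Delta}.\tag{5}$$

Consider the matrix $X$ of order $2k$ with entries
$$X_{il}\triangleq\frac{\zeta_i\,w^{\tau_l}_{c_i}}{\zeta_l\,\varepsilon_{\tau_l}},$$
and let $\sigma_1\ge\dots\ge\sigma_{2k}$ be its singular values.

*The matrix is triangular.* If $i<l$, then $c_i$ is basic at time $\tau_l$, so $X_{il}=0$. Dantzig's rule gives $X_{ll}=-1$. Hence $1=|\det X|\le\sigma_1^k\sigma_{k+1}^k$, that is,

$$\sigma_1\sigma_{k+1}\ge1.\tag{6}$$

*The matrix is bounded.* Since $v_p<v_{\tau_l}$, identity (2) gives $(w^{\tau_l})^\top z^p<0$. The negative terms of this inner product therefore outweigh the positive ones. They occur only on $\beta_{\tau_l}$, where $z^p$ agrees with $d^l$. Thus
$$\sum_{h=1}^nz_h^p\,|w_h^{\tau_l}|\le2\varepsilon_{\tau_l}\sum_{h\in\beta_{\tau_l}}z_h^p\le2\varepsilon_{\tau_l}\sqrt n\,\|d^l\|_2\le2\sqrt n\,\Lambda\,\zeta_l\,\varepsilon_{\tau_l}.$$
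Every column of $X$ has $\ell_1$-norm at most $2\sqrt n\Lambda$. Using the Frobenius norm, we obtain

$$\sigma_1\le2n\Lambda.\tag{7}$$

*The matrix is close to rank $k$.* Define
$$Y_{il}\triangleq-\frac{\zeta_i\,(Hd^l)_{c_i}}{\zeta_l\,\varepsilon_{\tau_l}}.$$
We have $w^p_{c_i}=0$ for every $i$. By (3), each column of $X-Y$ lies in the range of the $2k\times k$ matrix with rows $\zeta_i\Phi_{c_i\bullet}$. So $X-Y$ has rank at most $k$. By (5), each column of $Y$ has Euclidean norm at most $\sqrt{2nN\Delta}\,\sqrt\kappa\,\Lambda/\varepsilon$. Hence

$$\sigma_{k+1}\le\|Y\|_2\le\frac{n\Lambda\sqrt{2N\kappa\Delta}}{\varepsilon}.\tag{8}$$

Combining (6), (7) and (8) yields $\varepsilon^2\le8n^4\Lambda^4N\kappa\Delta=8n^{12}N^3\kappa^3\Delta$. □

We now show that every window contains a time to which Lemma 4 applies. Define
$$L\triangleq\lceil4n^{13}N^3\kappa^3\rceil,\qquad Q\triangleq2LN\le10\,n^{12k+13}\kappa^3 .$$

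**Lemma 5 (Geometric decrease).** If $t+Q\le p\le T$, then $v_{t+Q}-v_p\le\frac14(v_t-v_p)$.

*Proof.* Fix a window $[a,a+N]$ with $a+N\le p$. For each time $u$ in it, put $S_u\triangleq B_u\cup C_u\subseteq\alpha_u$. We claim that

$$S_u\not\subseteq\alpha_s\qquad\text{whenever }a\le s<u .\tag{9}$$

This is clear if $B_u\not\subseteq\alpha_s$. Otherwise Lemma 3 provides $c\in\alpha_u\setminus\alpha_s$ with $2(v_s-v_u)\le\kappa n^3(z_c^u)^2$. The last time $\tau<u$ at which $c$ is nonbasic satisfies $\tau\ge s$, so $v_\tau\le v_s$. Hence $c\in C_u$, which proves (9).

Since $S_s\subseteq\alpha_s$, the $N+1$ sets $S_u$ are distinct. The number of subsets of $[n]$ with fewer than $3k$ elements is at most $\sum_{i<3k}n^i<N$. So some $u$ has $|S_u|\ge3k$, and then $|C_u|\ge2k$.

Let $s\in[a,u)$ be the time supplied by Lemma 4. Lemma 2 gives
$$v_{a+N}-v_p\le v_s-v_p\le n\varepsilon_s^2/2\le L\,(v_a-v_{a+N}).$$
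Equivalently, $v_{a+N}-v_p\le\frac L{L+1}(v_a-v_p)$. Apply this to $2L$ consecutive windows and use $\big(\frac L{L+1}\big)^L\le\frac12$. □

It remains to pass from geometric decrease to termination. As in [11], we first bound the total future movement. Lemma 3 then confines the objective values to few intervals on a logarithmic scale.

**Theorem 1.** Suppose that (1) satisfies (A1) and (A2). Let $r\ge0$ be an integer with $k=m+r\ge1$. From any feasible index set, and with any tie-breaking, the simplex method with Dantzig's rule finds the optimal solution within
$$O\big(k\,n^{13k+14}\,\kappa_r^3\,\log(n\kappa_r)\big)$$
pivots. The implied constant is absolute.

*Proof.* Let $t<p$. Divide $[t,p]$ into consecutive blocks of length $Q$, the last one possibly shorter. Lemmas 1 and 5 give

$$\|z^p-z^t\|_2\le\sum_{i\ge0}\sqrt{2nQ\,4^{-i}(v_t-v_p)}=\sqrt{8nQ\,(v_t-v_p)}.\tag{10}$$

Fix a set $B$ that occurs among $B_0,\dots,B_T$, and let $p$ be the last time with $B_p=B$. Consider any $t<p$ with $B_t=B$. Then $B_p\subseteq\alpha_t$, so Lemma 3 assigns to $t$ an index $c\in\alpha_p\setminus\alpha_t$. As $z_c^t=0$, that lemma and (10) yield
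$$\frac{(z_c^p)^2}{8nQ}\le v_t-v_p\le\frac{\kappa n^3(z_c^p)^2}2 .$$

The endpoints of this interval depend only on $B$ and $c$, and their ratio is $4n^4Q\kappa$. By Lemma 5, two times $t<t'$ that are assigned the same $c$ satisfy $4^{\lfloor(t'-t)/Q\rfloor}\le4n^4Q\kappa$. Thus each $c$ is assigned to at most $Q\log_4(16n^4Q\kappa)$ times.

There are at most $\sum_{i\le k}n^i\le2n^k$ choices of $B$. Therefore
$$T+1\le2n^k\big[\,1+nQ\log_4(16n^4Q\kappa)\,\big].$$
The theorem follows from the bound on $Q$, because the run has at most $2T+n$ pivots. □

The case $m=r=0$ is covered by taking $r=1$, since $\kappa_1\le\kappa_0$. The method itself needs no knowledge of $r$, $H$ or $F$.

**Remark 1.** Suppose that $A$ has rank $m$ but (A2) fails. The usual perturbation $b(\delta)=b+\sum_i\delta^iA_{\bullet i}$ preserves feasibility. It restores (A2) for all small $\delta>0$, because a proper subspace of $\mathbb R^m$ contains $b(\delta)$ for only finitely many $\delta$. Theorem 1 applies to the perturbed problem with a bound independent of $\delta$.

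## 4. Two Applications

### 4.1. The class $K\Xi+FF^\top$

Proposition 5 of [12] treats this class with integral data. Its bound contains powers of $K$, $\|F\|_2$, $\|q\|_2$ and the largest principal minor of $\Xi$. All of these can be removed.

**Proposition 1.** Let $m=0$ and $M=K\Xi+FF^\top$, where $K>0$, $\Xi\succ0$ and $F\in\mathbb R^{n\times r}$ with $r\ge1$. For every $q\in\mathbb R^n$, Dantzig's method stops within
$$n^{O(r)}\operatorname{cond}(\Xi)^3\log\big(2\operatorname{cond}(\Xi)\big)$$
pivots. For $\Xi=I$ the bound is $n^{O(r)}$.

*Proof.* We have $\lambda_n\ge K\lambda_{\min}(\Xi)$. The forms of $M$ and $K\Xi$ agree on $\ker F^\top$, which has codimension at most $r$. So $\lambda_{r+1}\le K\lambda_{\max}(\Xi)$ if $r<n$. In all cases $\kappa_r\le\operatorname{cond}(\Xi)$, and Theorem 1 applies. □

One instance is the Lawson–Hanson algorithm for ridge-regularized nonnegative least squares with $r$ observations. Another is the dual of the softly constrained problem
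$$\underset{x\in\mathbb R^r}{\textbf{minimize}}\ \ \tfrac12x^\top Gx+g^\top x+\tfrac\rho2\|\max(0,Cx-e)\|_2^2,\qquad G\succ0,\ \rho>0,$$
whose Hessian is $\rho^{-1}I+CG^{-1}C^\top$. This includes support vector machines with squared hinge loss, $r$ features and no intercept. In both instances, the pivot bound is uniform in the data and in the penalty parameter.

### 4.2. Portfolio selection with a factor model

In the model of Sharpe [19] and its multifactor versions, the covariance matrix is $D+FF^\top$. Here $D$ is any positive diagonal matrix and $F\in\mathbb R^{n\times r}$. Consider minimizing $\frac12z^\top(D+FF^\top)z+q^\top z$ over $z\ge0$, subject to $m$ linear equations or inequalities.

Bring this problem to the form (1) as follows. Substitute $x=D^{1/2}z$, scale the coefficient vector of each inequality to unit Euclidean length, and add slack variables. If there are no inequalities, Dantzig's rule in the new variables simply selects the index minimizing $w_i/\sqrt{D_{ii}}$.

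**Proposition 2.** If the scaled problem satisfies (A2), Dantzig's method solves it within $(n+m)^{O(m+r+1)}$ pivots from any feasible index set. With only the budget constraint $\sum_iz_i=1$, condition (A2) always holds and the bound is $n^{O(r+1)}$.

*Proof.* A vector $(x,s)$ in the kernel of the constraint matrix, with slack part $s$, has $\|s\|_2^2\le m\|x\|_2^2$. The Hessian form at this vector is $\|x\|_2^2+\|F^\top D^{-1/2}x\|_2^2$. It is at least $\|(x,s)\|_2^2/(1+m)$, and it is at most $\|(x,s)\|_2^2$ on a subspace of codimension at most $r$. Thus $\kappa_r\le1+m$, and Theorem 1 applies. □

## 5. Lower Bounds

The examples use a scaling device familiar from LP [1, 15]. A substitution $z_i=\theta_iz_i'$ with $\theta_i>0$ multiplies $w_i$ by $\theta_i$. It changes neither the feasible index sets nor the outcome of a major cycle with a given entering index.

There are finitely many index sets. So if $\theta_i=\theta^i$ with $\theta$ small enough, the first negative reduced cost is always the unique most negative one. Dantzig's rule on the scaled problem then reproduces the *least-index rule* on the original one.

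### 5.1. The pivot rule and the scaling

The first example shows that Theorem 1 depends on the pivot rule, and that the scaling in Proposition 2 cannot be omitted.

**Proposition 3.** Let $m=0$, $n=3s$ and $0<\eta\le1$.

(a) There are $f\in\{-1,1\}^n$ and $q$ such that, for $M=I+\eta ff^\top$, the least-index rule takes $4(2^s-1)$ major cycles from $z=0$.

(b) Dantzig's rule takes the same number on an instance whose Hessian is a positive diagonal matrix plus a positive semidefinite matrix of rank one.

*Proof.* Part (b) follows from (a) by scaling.

For (a), put $R=4(n+1/\eta)$, $h_l=R^{2l-1}$ and $g_l=R^{2l}$. Each level $l\in[s]$ has three indices $a_l,b_l,c_l$. Their data $(f_i,u_i)$ are $(1,g_l)$, $(-1,g_l)$ and $(1,h_l)$, respectively. Order the indices as
$$c_s,\dots,c_1,\ a_1,b_1,\dots,a_s,b_s .$$
With $\bar h=\sum_lh_l$, take
$$v(z)=\tfrac12\|z-u\|_2^2+\tfrac\eta2(f^\top z-\bar h)^2 .$$
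Writing $\xi=\eta(f^\top z-\bar h)$, we have $w_i=z_i-u_i+f_i\xi$. At $z(\alpha)$,

$$\xi=\frac{\sum_{i\in\alpha}f_iu_i-\bar h}{|\alpha|+1/\eta},\qquad 1\le|\alpha|+1/\eta\le R/4 .\tag{11}$$

A nonbasic index $i$ may enter exactly when $u_i>f_i\xi$.

While $j$ is entering, $f_j\xi$ increases. Only indices with $f_i=f_j$ can be deleted, and their reduced costs stay nonnegative for the rest of the cycle. The cycle therefore ends at the minimizer of $v$ over the nonnegative vectors supported in $\alpha\cup\{j\}$. To identify the resulting index set, it suffices to check that $u_i>f_i\xi$ for its members and $u_i<f_i\xi$ for the deleted indices.

Let $J_l$ consist of all indices of levels at most $l$. Call $\alpha$ an *$l$-frame* if it is disjoint from $J_l$ and, for every $i>l$, contains $c_i$ and either both or neither of $a_i,b_i$. By (11), an $l$-frame has $-g_l<\xi\le0$.

We claim that the method goes from any $l$-frame $\alpha$ to $\alpha\cup J_l$ in $T_l=4(2^l-1)$ major cycles. This is trivial for $l=0$. For $l\ge1$, formula (11) and induction give the following sequence.

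1. The index $c_l$ enters, giving the $(l-1)$-frame $\alpha\cup\{c_l\}$.
2. After $T_{l-1}$ cycles the index set is $\alpha\cup\{c_l\}\cup J_{l-1}$, where $\xi=0$.
3. The index $a_l$ enters. The result is $\alpha\cup\{a_l,b_1,\dots,b_{l-1}\}$. Indeed, for this set the numerator in (11) lies in $(g_l/2,g_l)$, so $h_l<\xi<g_l$.
4. The first eligible index is now $b_l$. The result is $\alpha\cup\{a_l,b_l\}$. Here the numerator is $-(h_1+\dots+h_l)$, so $-g_l<\xi<-g_{l-1}$.
5. The index $c_l$ enters, giving the $(l-1)$-frame $\alpha\cup\{a_l,b_l,c_l\}$.
6. After $T_{l-1}$ further cycles the index set is $\alpha\cup J_l$.

Thus $T_l=2T_{l-1}+4$, as claimed. The empty set is an $s$-frame. □

### 5.2. The exponent

For LP, lower bounds whose exponent is proportional to the dimension go back to Klee and Minty [15]. We need a version with few equations. The passage from the LP to a QP uses a penalty argument of the kind employed in [9].

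**Proposition 4.** Let $s,\ell\ge1$, $k=3s$ and $n=k(2\ell+1)$. In each of the following classes there is an instance satisfying (A1) and (A2) on which Dantzig's method, from a suitable feasible index set, takes at least $\ell^s\ge(n/(3k))^{k/3}$ major cycles:

(a) $m=k$ and $M=I$;

(b) $m=0$ and $M=I+FF^\top$ with $F\in\mathbb R^{n\times k}$.

*Proof.* We first construct an LP $\min\{c^\top z:Az=b,\ z\ge0\}$. Name the coordinates of its multiplier vector $y\in\mathbb R^k$, in order, $x_1,p_1,p_1',\dots,x_s,p_s,p_s'$.

Each coordinate $g\in[k]$ has a group of columns $(g,i)$, $-\ell\le i\le\ell$. These columns and their costs are defined by
$$c_{(g,i)}+A_{\bullet(g,i)}^\top y=y_g-\phi_{g,i}(y),$$
where, with the convention $p_0-p_0'=1$,
$$\phi_{g,i}(y)=\begin{cases}i\,(p_{l-1}-p_{l-1}')&\text{for the coordinate }x_l,\\ 6ix_l-3i^2+(-1)^i&\text{for the coordinate }p_l,\\ 6ix_l-3i^2&\text{for the coordinate }p_l'.\end{cases}$$
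Column $(g,i)$ has the entry $1$ in row $g$ and zeros in all later rows. Its entries have magnitude at most $6\ell$.

Put $b_g=\delta^g$ with $\delta=1/(36\ell)$. Let $z$ solve $Az=b$, and suppose that it is nonnegative or uses one column per group. Backward induction on $g$ gives $\sum_iz_{(g,i)}\in[\delta^g/2,3\delta^g/2]$. Hence the feasible set is bounded, (A2) holds, and the feasible bases are exactly the choices of one column per group. At such a basis, $y_g$ equals the chosen function $\phi_{g,i}(y)$. A column may enter when its function exceeds $y_g$.

Order the columns with all $p$- and $p'$-groups first, followed by the groups of $x_s,\dots,x_1$. Within each $x$-group, order by increasing $|i|$. Start with $i=0$ in every group and use the least-index rule.

Whenever an $x$-column is selected, no $p$- or $p'$-column is eligible. Since $6ix-3i^2=3x^2-3(x-i)^2$, induction on $l$ shows that each $x_l$ is then an integer in $[-\ell,\ell]$, and that $p_l-p_l'=(-1)^{x_l}$.

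A pivot in the group of $x_l$ therefore replaces $x_l$ by $\max(0,x_l+1)$. Call it an *increment* if $x_l\ge0$ beforehand. For $l<s$, such a pivot occurs only when $x_{l+1}=\ell$. An increment changes the parity of $x_l$, so after the ensuing $p$- and $p'$-pivots we have $x_{l+1}=-\ell$. The group of $x_{l+1}$ then makes $\ell$ increments before any of $x_1,\dots,x_l$ changes again. As $x_1$ makes $\ell$ increments, $x_s$ makes at least $\ell^s$.

Scale the columns so that Dantzig's rule follows this path without ties. For (a), add $\frac\eta2\|z\|_2^2$ to the objective. For (b), also replace the equations by the penalty $\frac1{2\eta}\|Az-b\|_2^2$, and put $y=(Az-b)/\eta$. In both cases, when $j$ enters at an LP basis $\alpha$, the first segment is governed by
$$A_{\bullet\alpha}z_\alpha+A_{\bullet j}z_j-\eta'y=b,\qquad c_\alpha+\eta z_\alpha+A_{\bullet\alpha}^\top y=0,$$
where $\eta'=0$ in (a) and $\eta'=\eta$ in (b).

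This system in $(z_\alpha,y)$ is nonsingular at $\eta=0$. As $\eta\downarrow0$, the points and reduced costs thus converge to those of the LP, uniformly for bounded $z_j$. For small $\eta$, the same index enters and the same index blocks as in the LP. The blocking point and the minimizer for the new basis are both close to the next LP vertex, so no further deletion occurs. The QP run therefore follows the LP path. Dividing the objective by $\eta$ gives the stated Hessians. □

### 5.3. The condition number

The last example is a regularized Klee–Minty cube. It is modeled on the variant of Kitahara and Mizuno [13], whose reduced costs are all of comparable size.

**Proposition 5.** For every $s\ge1$ there is an instance with $m=0$, $n=2s$ and $\operatorname{cond}(M)<2^{s+10}$ on which Dantzig's method takes $2^s-1$ major cycles from a suitable feasible index set.

*Proof.* The variables are $z_{l,+}$ and $z_{l,-}$ for $l\in[s]$. Put $\mu=2^{-s-5}$, $h_l=2^{l+1}-\frac32$ and $x_0=0$. Define
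$$x_l=z_{l,+}-z_{l,-},\qquad\rho_l=z_{l,+}+z_{l,-}+x_{l-1}-h_l,\qquad v=\tfrac12\sum_{l=1}^s(\rho_l^2+\mu x_l^2)+x_s .$$
With $\rho_{s+1}\triangleq1$, the reduced costs are $w_{l,\pm}=\rho_l\pm(\rho_{l+1}+\mu x_l)$.

For $\sigma,\pi\in\{-1,1\}^s$, consider the system

$$\sigma_lx_l=h_l+\rho_l-x_{l-1},\qquad\rho_l=-\pi_l(\rho_{l+1}+\mu x_l),\qquad l\in[s].\tag{12}$$

Given $\rho\in[-\frac32,\frac32]^s$, the first equations determine $x$. By induction, $|x_l|\le2^{l+2}-4$ and $\sigma_lx_l\ge1$. Given such an $x$, the second equations determine a new $\rho$, which satisfies

$$\big||\rho_l|-|\rho_{l+1}|\big|\le2^{l-s-3},\qquad\tfrac34\le|\rho_l|\le\tfrac54,\qquad\operatorname{sign}\rho_l=\prod_{i=l}^s(-\pi_i).\tag{13}$$

By Brouwer's theorem, (12) has a solution with all these properties. Let $z[\sigma,\pi]$ be the point with $z_{l,\sigma_l}=\sigma_lx_l\ge1$ and $z_{l,-\sigma_l}=0$. At this point, $w_{l,\pi_l}=0$ and $w_{l,-\pi_l}=2\rho_l$. In particular, $z[\sigma,\sigma]$ belongs to the feasible index set $\{(l,\sigma_l):l\in[s]\}$.

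Suppose that $\rho_l<0$ at $z[\sigma,\sigma]$ and that $(l,-\sigma_l)$ enters. Let $\sigma'$ be $\sigma$ with its $l$-th sign reversed. At $z[\sigma',\sigma]$, the old basic variables have zero reduced cost and the entering variable still has a negative one. So this point lies on the first segment of the cycle. Among the old basic variables, only $z_{l,\sigma_l}$ has reached zero there. It is deleted, and the second segment ends at $z[\sigma',\sigma']$.

By (13), this cycle reverses exactly the signs of $\rho_1,\dots,\rho_l$. If the lowest eligible level always enters, the number $\sum_{l:\rho_l<0}2^{l-1}$ thus decreases by one per cycle. Choosing the initial $\sigma$ so that all $\rho_l<0$ gives $2^s-1$ cycles.

Now scale both variables of level $l$ by $\theta_l=2-2^{l-s}\in[1,2]$. For $l<s$, (13) gives
$$\theta_l|\rho_l|-\theta_{l+1}|\rho_{l+1}|\ge\tfrac34\,2^{l-s}-2\cdot2^{l-s-3}>0 .$$
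So Dantzig's rule selects the lowest eligible level.

Finally, the coordinates $z_{l,+}+z_{l,-}$ and $x_l$ are orthogonal up to a common factor. In these coordinates the unscaled Hessian is block diagonal, with blocks $[1]$, $[\mu]$ and $\begin{bmatrix}1&1\\1&1+\mu\end{bmatrix}$. Its condition number is at most $(2+\mu)^2/\mu\le5/\mu$. The scaling multiplies this by at most $4$, and $20/\mu<2^{s+10}$. □

These examples can be padded with variables that never enter. Let $P(n,k,\kappa)$ be the largest pivot count of Dantzig's method over all starts and all $n$-variable instances that satisfy (A1), (A2), and $\kappa_r\le\kappa$ for some $r$ with $m+r\le k$. Theorem 1 and Propositions 4 and 5 give
$$\log P(n,k,\kappa)=\Theta(k\log n+\log\kappa)$$
for large $n$, uniformly over $3\le k\le\sqrt n$ and $1\le\kappa\le2^{n/2}$.

## 6. Conclusions

For strictly convex QPs with nondegenerate equations, an arbitrarily large eigenvalue has the same effect on the worst case of Dantzig's method as an additional equation: each contributes a constant to the exponent of $n$. This gives strongly polynomial pivot bounds for the identity-plus-fixed-rank problems of [12] and for scaled factor models with fixed numbers of factors and constraints.

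The constants in the exponents remain undetermined. The coefficient of $k$ lies between $1/3$ and $13$, and the power of $\kappa_r$ lies between $1$ and $3$, up to a logarithm. We also leave open whether a few very small eigenvalues can be discarded together with the large ones.
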